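# Pessimists Procrastinate

Claude

*Autonomous unpublished manuscript*

## Abstract

The pessimistic agent of Cohen and Hutter (2020) finds the plan with the best worst case over its most probable world-models, takes the first step, and plans again. We ask whether it ever gets to the second step. It need not, and consequently its two published performance guarantees are false: it can remain far below its mentor forever, and it can defer on a positive fraction of timesteps. We determine the guarantee that does hold. With discount factor $\gamma$, the agent's asymptotic loss is at most $1+\gamma/(1-\gamma)^2$ times the mentor's, and no smaller factor works at any level of pessimism. A pessimist that anticipates its own later beliefs recovers both guarantees and still respects precedent. We also give it finite lifetime bounds. These rest on a result about Bayesian prediction: a prior ensures that the worst of the top models has finite expected total squared error exactly when the prior has finite guesswork.

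## 1 Introduction

Consider an agent with three actions. *Working* pays $0.981$, and its mentor always works. *Waiting* pays $0.05$ and tosses a fair coin. *Going* fixes the reward forever. One world-model says that going just after heads fixes it at $1$, and that going at any other time fixes it at $0.981$. A second, equally probable model says the same of tails. The discount factor is $0.99$.

In the worst case, going now is worth $0.981$. Waiting once and then going is worth $0.981095$ in both models, because the coin hedges between them. So a pessimist waits. Once the coin has landed, the hedge is gone, and the same calculation recommends waiting again. The agent earns $0.05$ forever. It never asks for help, since it always has a plan that beats the mentor.

Cohen and Hutter (2020) state that their pessimist eventually does at least as well as its mentor, and that its probability of deferring tends to zero. The example refutes the first statement. This paper works out how much can go wrong and how to prevent it. Call one minus a policy's value its *loss*. We show

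- The pessimist's asymptotic loss is at most $\kappa=1+\frac{\gamma}{(1-\gamma)^2}$ times the mentor's. If its set of top models settles on $n$ models, the factor improves to $\kappa_n=\frac{1-\gamma/n}{1-\gamma}$. (Theorem 4)
- Both factors are optimal, and deferral can continue at a positive rate. (Theorems 5 and 6)
- A *sophisticated* pessimist reaches the mentor's level with vanishing deferral, and remains safe. (Theorems 7 and 10)
- The total error of the top models is governed by the guesswork of the prior. When that is finite, the sophisticated pessimist's cubed shortfalls have a bounded sum over its whole life. (Theorems 8 and 9)

Sections 2 to 4 give notation, earlier work, and the two agents. Section 5 treats performance and Section 6 treats safety. Appendix A proves the lemmas, and Appendix B is informal.

## 2 Notation

Actions, observations and rewards lie in finite sets $\mathcal A$, $\mathcal O$ and $\mathcal R$, with $\{0,1\}\subset\mathcal R\subset[0,1]$. A history $h$ is a finite string of triples $aor$, and $h_{<t}$ is the history before step $t$. Policies $\pi(a\mid h)$ and world-models $\nu(or\mid ha)$ may depend on the whole history. For $\gamma\in(0,1)$, value and loss are
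$$V^\pi_\nu(h_{<t})=(1-\gamma)\,\mathbb E^\pi_\nu\Big[\sum_{k\ge0}\gamma^kr_{t+k}\Bigm| h_{<t}\Big],\qquad L^\pi_\nu=1-V^\pi_\nu .$$

The agent has positive priors $w$ and $w'$ on countable classes $\mathcal M$ of world-models and $\mathcal P$ of mentor-models. These contain the true environment $\mu$ and the mentor $\pi^m$. The environment $\mu$ never pays $0$. We write $q_t=1$ if the mentor picks $a_t$, and the posterior on $\mathcal P$ is updated only at those steps. Put $\rho=w(\mu)w'(\pi^m)$, and let $\rho_t$ be the posterior weight of this pair before step $t$.

Fix $\beta\in(0,1)$ and rank $\mathcal M$ by posterior weight. The *top set* $\mathcal M^\beta(h)$ is the shortest initial segment with weight above $\beta$. Ties are resolved by any fixed rule, and where the posterior is undefined we use the prior. With $d$ denoting total variation distance, let
$$e_\nu(h,a)=\max_{\nu'\in\mathcal M^\beta(h)}d\big(\nu(\cdot\mid ha),\nu'(\cdot\mid ha)\big),\qquad e=e_\mu .$$
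We often use the fact that expectations of a $[0,1]$-valued quantity under two distributions differ by at most their distance $d$.

For a bounded function $f$ of histories, write $f_t=f(h_{<t})$ and $\bar f=\limsup_t f_t$, and let
$$\mathsf E_af(h)=\mathbb E_\mu[f(haor)\mid h,a],\qquad T_af(h)=(1-\gamma)\mathbb E_\mu[r\mid h,a]+\gamma\,\mathsf E_af(h).$$
A policy in place of $a$ means that $a$ is averaged under that policy. The $\sigma$-algebra $\mathcal F_t$ records everything before step $t$, including the agent's own randomness. Unmarked probabilities and expectations refer to the actual interaction.

## 3 Related Work

The setting and the first of our two agents are those of Cohen and Hutter (2020). Our examples contradict their Exploiting Surpasses Exploring Theorem and its corollaries, Mentor-Level Performance and Limited Querying. Their proof treats the policy the agent follows as a maximizer of the current pessimistic value, which is true only of the agent's current plan. Their Probably Respecting Precedent Theorem and their Merging of Top Opinions Lemma are unaffected.

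The strongest later result we know is by Ebtekar and Cohen (2026), who cite the earlier performance guarantee as established. Their agent is never the first to trigger a simple event. Over $T$ steps, in expectation, it defers $O(T^{2/3}\log T)$ times and falls $\varepsilon$ short of its mentor $o(T^{2/3+\varepsilon})$ times. Theorem 9 has $O(T^{2/3})$ deferrals and, with high probability, a number of shortfalls independent of $T$. The assumptions differ: they allow several mentors, need no mentor-models, and depend only logarithmically on $1/w(\mu)$.

It is well known that maximin preferences can be dynamically inconsistent. The usual remedy is a rectangular set of models (Epstein and Schneider, 2003; Iyengar, 2005; Nilim and El Ghaoui, 2005). Theorem 6 shows that this remedy is insufficient here. Hedging ambiguity with a coin goes back to Raiffa (1961), and Auster, Che and Mierendorff (2022) and Auster and Kellner (2023) show that ambiguity can delay stopping. Consistent planning is due to Strotz (1955), and Siniscalchi (2011) develops it under ambiguity. We use "naive" and "sophisticated" as O'Donoghue and Rabin (1999) do. Kleinberg and Oren (2014) study cost ratios for present-biased planners.

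Our repair is an instance of consistent planning, and resembles the nested posterior risk of Lin, Ren and Zhou (2022). Keeping a Thompson sample for a while is borrowed from Leike et al. (2016), and keeping it for a geometric time from Xu, Dong and Van Roy (2022).

In prediction, Poland and Hutter (2005) bound the total squared error of the single most probable model by $O(1/w(\mu))$. Cohen, Hutter and Nanda (2022) obtain bounds for a different top set, whose size is capped. Lattimore, Hutter and Sunehag (2013) bound a weighted disagreement among models using the prior's entropy. For $\mathcal M^\beta$, whose size is unbounded, we know only of the asymptotic merging lemma. Guesswork was studied by Massey (1994).

## 4 Agent Definitions

### 4.1 Naive and Sophisticated Pessimism

The *naive pessimist* is Cohen and Hutter's agent. Its *plan* at $h$ is a deterministic policy attaining
$$Y(h)=\max_\pi\min_{\nu\in\mathcal M^\beta(h)}V^\pi_\nu(h).$$
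Its policy $\pi^\beta$ takes, at each $h$, the first action of the plan at $h$.

The *sophisticated pessimist* values each future history as it will value it on arrival, and treats a zero reward as final. Let $W$ solve
$$W(h)=\max_a\min_{\nu\in\mathcal M^\beta(h)}\ \sum_{o,\ r>0}\nu(or\mid ha)\big[(1-\gamma)r+\gamma W(haor)\big].$$
The right side is a $\gamma$-contraction, so there is a unique solution with values in $[0,1]$. The policy $\pi^s$ takes a maximizing action. Since $\mu$ never pays $0$,
$$W\ge T_aW-e(\cdot,a)\ \text{ for all }a,\qquad |W-T_{\pi^s}W|\le e(\cdot,\pi^s).\tag{1}$$

### 4.2 The Mentor

An agent's *benchmark* is $Y$ or $W$, respectively. A *test* draws a pair $(\nu,\pi)$ from the posterior and computes its value $X^\pi_\nu(h_{<t})$. The verdict is "defer" if this exceeds the benchmark by more than $Z_t$, and "act" otherwise. The $Z_t>0$ are i.i.d., with $\Pr(Z_t>1)>0$ and $\Pr(Z_t<\varepsilon)>0$ for every $\varepsilon>0$. Let $\theta_t$ be the probability, given $\mathcal F_t$, that a test at step $t$ would say "defer".

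For the naive agent, $X^\pi_\nu=V^\pi_\nu$. For the sophisticated agent, $X^\pi_\nu$ counts only the rewards before the first zero. In both cases $X^\pi_\mu=V^\pi_\mu$.

The naive agent tests at every step. The sophisticated agent has a persistence $\lambda\in[0,1)$. With probability $\lambda$ it keeps its previous verdict (initially "act"), and otherwise it tests. Both agents defer when the verdict says so, and also when the benchmark is $0$.

## 5 Performance Results

Three lemmas, proved in Appendix A, apply to both agents. Let $p_t(a)=\Pr(a_t=a\mid\mathcal F_t)$. On a given run, call a policy $\sigma$ *practiced* on an infinite set of times $\tau$ if some $c>0$ satisfies $p_t\ge c\,\sigma(\cdot\mid h_{<t})$ for all $t\in\tau$.

**Lemma 1 (Passing to the Limit).** *For each bounded $f$, with probability 1: whenever $\sigma$ is practiced on $\tau$, we have $\limsup_{t\in\tau}\mathsf E_\sigma f(h_{<t})\le\bar f$.*

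A world-model, or a pair $(\nu,\pi)$, *survives* if its posterior weight stays bounded away from $0$. The next lemma collects facts essentially due to Blackwell and Dubins (1962), Hutter (2009), and Cohen and Hutter (2020).

**Lemma 2 (Survivors).** *For $\delta>0$, $\Pr(\inf_t\rho_t<\delta\rho)\le\delta$. With probability 1:*

*(a) The weight of each non-survivor tends to $0$. For each $\varepsilon>0$, one finite set of pairs has weight at least $1-\varepsilon$ at all times.*

*(b) Eventually, all top sets lie in one finite set of survivors.*

*(c) If $\nu$ survives, then $\sum_ap_t(a)\,d(\nu(\cdot\mid h_{<t}a),\mu(\cdot\mid h_{<t}a))\to0$. Hence $\sum_ap_t(a)\,e(h_{<t},a)\to0$.*

*(d) If $(\nu,\pi)$ survives, then $\theta_td_t\to0$, where $d_t$ is the distance between the laws of the next triple $aor$ under $(\nu,\pi)$ and under $(\mu,\pi^m)$.*

*(e) The benchmark is $0$ only finitely often. The agent's own policy, $\pi^\beta$ or $\pi^s$, is practiced at all large times.*

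**Lemma 3 (Asking Closes the Gap).** *Let $F$ map histories to $[0,1]$. Consider the event that, for all large $t$, the benchmark equals $F_t$ and $F_t\ge T_aF(h_{<t})-e(h_{<t},a)$ for every $a$. Almost surely on this event, $\limsup_t(V^{\pi^m}_\mu-F)_t\le0$ and $\theta_t\to0$.*

We apply these lemmas only to countably many functions, so we ignore their exceptional null sets. An inequality containing $o(1)$ is evaluated at $h_{<t}$ as $t\to\infty$.

### 5.1 What the Naive Pessimist Achieves

**Theorem 4 (Price of Procrastination).** *For the naive pessimist, with probability 1,*
$$\limsup_tL^{\pi^\beta}_\mu(h_{<t})\ \le\ \kappa\,\limsup_tL^{\pi^m}_\mu(h_{<t}),\qquad\kappa=1+\frac\gamma{(1-\gamma)^2}.$$
*If the top set is eventually constant with $n$ elements, then almost surely $\theta_t\to0$, and $\kappa$ may be replaced by $\kappa_n=\frac{1-\gamma/n}{1-\gamma}$.*

**Proof idea.** Only the first step of a plan is binding, which can cost a factor $1/(1-\gamma)$. To show that some plan is good, we follow the mentor wherever the agent is inclined to defer, and follow the agent elsewhere. This policy is practiced, so the top models come to evaluate it correctly.

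**Proof.** Write $m=L^{\pi^m}_\mu$, $b=L^{\pi^\beta}_\mu$, $y=1-Y$ and $c(h,a)=(1-\gamma)\mathbb E_\mu[1-r\mid h,a]$. A plan loses at least as much as its first step does. So by Lemma 2(c,e),
$$c(\cdot,\pi^\beta)\le y+e(\cdot,\pi^\beta)=y+o(1).\tag{2}$$
Since $b=c(\cdot,\pi^\beta)+\gamma\mathsf E_{\pi^\beta}b$, Lemma 1 gives
$$\bar b\le\bar y/(1-\gamma).\tag{3}$$

*A practiced plan.* Fix a rational $\eta\in(0,1)$, and call $h$ *anxious* if $y(h)>m(h)+\eta$. The numbers $m(h,a)=c(h,a)+\gamma\mathsf E_am(h)$ lie in $[0,1]$ and average to $m(h)$ under $\pi^m$. The actions of mentor-probability below $\eta/|\mathcal A|$ have total probability below $\eta$. Hence some action satisfies
$$\pi^m(a\mid h)\ge\eta/|\mathcal A|\quad\text{and}\quad m(h,a)\le m(h)+\eta .$$
Let the deterministic policy $\sigma$ take such an action at anxious histories and follow $\pi^\beta$ elsewhere. At anxious times, $\theta_t\ge(\inf_s\rho_s)\Pr(Z_t<\eta)>0$. Together with Lemma 2(e), this shows that $\sigma$ is practiced at all large times.

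Let $u=L^\sigma_\mu$. For a survivor $\nu$, the function $f=|L^\sigma_\nu-u|$ satisfies $f\le\gamma\mathsf E_\sigma f+o(1)$ by Lemma 2(c). Lemma 1 then gives $\bar f=0$. Since $\sigma$ is an available plan, Lemma 2(b) yields
$$y\le u+o(1).\tag{4}$$

*Its loss.* Let $g=u-m$, and recall that $u=c(\cdot,\sigma)+\gamma\mathsf E_\sigma u$. At times that are not anxious, (2) and Lemma 1 give $g\le\eta+\gamma\bar u+o(1)$. At anxious times, the choice of $\sigma$ gives
$$g\le\eta+\gamma\mathsf E_\sigma g\le\eta+\gamma\bar g+o(1).\tag{5}$$
Since $\bar g\le\bar u\le\bar m+\bar g$, the two cases imply $\bar g\le\eta+\gamma(\bar m+\bar g)$. That is, $\bar g\le(\eta+\gamma\bar m)/(1-\gamma)$.

Now use (4) and (5) at anxious times, and $y\le m+\eta$ at the others:
$$\bar y\le\bar m+\eta+\gamma\,\frac{\eta+\gamma\bar m}{1-\gamma}.$$
Letting $\eta\to0$ and applying (3) gives $\bar b\le\frac{1-\gamma+\gamma^2}{(1-\gamma)^2}\bar m=\kappa\bar m$.

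*A settled top set.* Suppose the top set is eventually $S$, with $|S|=n$. There are countably many such $S$. At every history define $F=\max_\pi\min_{\nu\in S}V^\pi_\nu$, with the maximum over deterministic policies, and let $z=1-F$. One available plan takes action $a$ and continues with a plan attaining $F$ at the next history. So $F\ge T_aF-e(\cdot,a)$ wherever the top set is $S$. Lemma 3 gives $\theta_t\to0$ and $\bar z\le\bar m$.

Let $\psi$ be the plan at a history with top set $S$. There, for each $\nu\in S$,
$$z\ge L^\psi_\nu\ge c(\cdot,\pi^\beta)+\gamma\mathsf E_{\pi^\beta}L^\psi_\nu-e(\cdot,\pi^\beta).$$
At every next history, $\sum_{\nu\in S}L^\psi_\nu\ge\max_{\nu\in S}L^\psi_\nu\ge z$. Averaging over $S$ therefore gives $z\ge c(\cdot,\pi^\beta)+\frac\gamma n\mathsf E_{\pi^\beta}z-o(1)$, and so
$$b-z\le\gamma\,\mathsf E_{\pi^\beta}(b-z)+\gamma(1-1/n)\,\mathsf E_{\pi^\beta}z+o(1).$$
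By Lemma 1, $\overline{b-z}\le\frac{\gamma(1-1/n)}{1-\gamma}\bar z$. Hence $\bar b\le\kappa_n\bar z\le\kappa_n\bar m$. ∎

The next theorem shows that $\kappa_n$ is optimal. It also shows that the failure persists in rich model classes and under any rule for deferring.

**Theorem 5 (Hedging Forever).** *Let $\beta\in(0,1)$, $n\ge2$ and $0<m<\ell<\min\{1,\kappa_nm\}$. There are a prior $w_0$ on finitely many finite-state models, one of them $\mu$, and a mentor that earns $1-m$ per step, with the following property.*

*Given $\delta>0$, let $\varepsilon\ge0$ be small enough, and let $w=(1-\varepsilon)w_0+\varepsilon w_1$ for any prior $w_1$ on any countable class. With probability at least $1-\delta$, whatever the rule for deferring, the top set is always the same $n$ models, and every action chosen by $\pi^\beta$ earns $1-\ell$. For the naive pessimist, almost surely on this event,*
$$L^{\pi^m}_\mu(h_{<t})=m,\qquad L^{\pi^\beta}_\mu(h_{<t})\to\ell,\qquad\theta_t\to0 .$$

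**Proof.** The actions are `work`, `wait` and `go`, and the mentor always works. Before the first `go`, the models $\nu_1,\dots,\nu_n$ agree: `work` pays $1-m$ and shows $0$, while `wait` pays $1-\ell$ and shows a uniform element of $\{1,\dots,n\}$. From the first `go` onward, $\nu_i$ shows $0$ and pays a constant. The constant is $1$ if the observation just before `go` lies in $\{1,\dots,n\}\setminus\{i\}$, and is $1-m$ otherwise. Let $\mu=\nu_1$.

Choose $v$ with $(n-1)v<\beta<nv<1$, and set $w_0(\nu_i)=v$. Split the remaining weight, in pieces smaller than $v$, among further finite-state models that agree with $\mu$ before `go`.

Suppose nobody has gone yet, and evaluate plans by their worst case over $\nu_1,\dots,\nu_n$. Going now loses $m$. Waiting once and then going loses $(1-\gamma)\ell+\gamma m/n<m$. So the optimal loss $y^*$ is below $m$, and no optimal plan starts with `go`. The past is irrelevant to all other plans, so $y^*$ is the same at every such history. A plan starting with `work` thus loses at least $(1-\gamma)m+\gamma y^*>y^*$. Every optimal plan therefore starts with `wait`.

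Until someone goes, the posterior is proportional to $(1-\varepsilon)w_0+\varepsilon\Lambda_t\,w_1(\cdot\mid h_{<t})$, where $\Lambda_t$ is the likelihood ratio of the $w_1$-mixture to $\mu$. This ratio is a nonnegative supermartingale starting at $1$. By Ville's inequality, $\sup_t\Lambda_t\le1/\delta$ with probability at least $1-\delta$. Our inequalities for $w_0$ are strict, so for small $\varepsilon$ the top set on this event is $\{\nu_1,\dots,\nu_n\}$ until someone goes. By induction nobody ever goes, and $\pi^\beta$ always waits.

For the naive pessimist, Theorem 4 gives $\theta_t\to0$. The function $f=|L^{\pi^\beta}_\mu-\ell|$ satisfies $f\le\gamma\mathsf E_{\pi^\beta}f$ along the run, so $\bar f=0$ by Lemma 1. ∎

The second kind of procrastination needs no hedging. Models can take turns in the top set, each objecting to going today and having no objection to tomorrow.

**Theorem 6 (Flickering Fears).** *Let $\beta\in(0,1)$ and $\kappa'<\kappa$. There are five world-models, a prior, and a known mentor with constant loss $m>0$, for which the naive pessimist satisfies*
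$$\limsup_tL^{\pi^\beta}_\mu(h_{<t})\ge\kappa'm\qquad\text{and}\qquad\liminf_T\frac1T\sum_{t\le T}q_t>0$$
*with probability 1. This remains true if plans may be randomized, or if the minimum over the current top set is taken separately at each step of the plan.*

The last variant is the recursion used in Cohen and Hutter's Appendix B.

**Proof.** Choose $x<1$ with $x\kappa>\max\{\kappa',1/(1-\gamma)\}$, which is possible because $\kappa>1/(1-\gamma)$. Choose $m\in(0,1/\kappa)$, and put $\ell_A=x\kappa m$ and $\ell_B=xm/(1-\gamma)$. Then $(1-\gamma)\ell_A=x(1-\gamma)m+\gamma\ell_B$. So for large $K$,
$$m<(1-\gamma)\ell_A<(1-\gamma)m+\gamma(1-\gamma^K)\ell_B,\qquad(1-\gamma^K)\ell_A\ge\kappa'm.\tag{6}$$

*The environment.* Time is divided into days of $2K$ steps. Each day starts in room $A$, and after any `work` the rest of that day is spent in room $B$. Under $\mu$, `work` pays $1-m$, and `wait` in room $s$ pays $1-\ell_s$. From the first `go` onward, every step pays $1$. The observation is always $0$. The mentor always works, and $\mathcal P=\{\pi^m\}$.

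*The other models.* For $s\in\{A,B\}$ and $j\in\{0,1\}$, the model $\nu_{s,j}$ pays as $\mu$ does until a forbidden action is taken, and pays $0$ from that step on. It forbids

- `work` in room $B$;
- `go` at times $t\equiv j\pmod2$;
- `go` in room $B$, if $s=A$.

Call $\nu_{s,j}$ *current* at step $t$ if the room is $s$ and $t\equiv j\pmod 2$. For these four models define
$$v_\nu(h_{<t})=v\Big(1+\varepsilon2^{-t}\big(1+\mathbf 1[\nu\text{ is current}]\big)\Big).$$
This depends only on past actions and is non-increasing in $t$. Give $\nu$ the prior weight $v_\nu(h_{<1})$, and give $\mu$ the rest. Let $\nu$ show $0$ at step $t$ with probability $v_\nu(h_{<t+1})/v_\nu(h_{<t})$, and show $1$ otherwise.

As long as no action forbidden by any model has occurred, the unnormalized posterior weight of $\nu$ is $v_\nu(h_{<t})$. The current model is then the heaviest of the four. We choose $v$ as follows, and then take $\varepsilon$ small.

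- If $\beta<1/4$, take $\max\{\beta,1/5\}<v<1/4$. The top set is the current model alone.
- If $\beta\ge1/4$, take $(1-\beta)/4<v<\min\{1/5,(1-\beta)/3\}$. The top set is $\mu$ and the current model.

In every model, rewards depend only on actions, and no model ever pays more than $\mu$. Thus each version of the planner simply optimizes the current model.

*The behavior.* In room $B$, the current model values `work` and `go` at $0$, while waiting and then going loses $(1-\gamma)\ell_B=xm<m$. So the agent waits. It does not defer, because every model assigns the mentor a loss of at least $m$. In room $A$, `go` has value $0$ and `wait` has positive value. By induction, nobody ever goes or works in $B$. The same holds if $\pi^\beta$ takes over alone at any point.

Now consider room $A$ during the first $K$ steps of a day. The best plan that starts by waiting goes next, and loses $(1-\gamma)\ell_A$. A plan that starts by working spends at least $K$ steps in $B$, so it loses at least $(1-\gamma)m+\gamma(1-\gamma^K)\ell_B$. By (6), $\pi^\beta$ waits. At the start of every day, therefore, $L^{\pi^\beta}_\mu\ge(1-\gamma^K)\ell_A\ge\kappa'm$.

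At those times, $V^{\pi^m}_\mu-Y=(1-\gamma)\ell_A-m>0$, and the posterior weight of $\mu$ is at least $w(\mu)$. So $\theta_t$ exceeds a positive constant once a day. The martingale law of large numbers gives the claim about deferrals. ∎

### 5.2 What the Sophisticated Pessimist Achieves

**Theorem 7 (Mentor-Level Performance Restored).** *For the sophisticated pessimist, with any priors and any $\lambda\in[0,1)$, with probability 1,*
$$\liminf_t\big(V^{\pi^s}_\mu-V^{\pi^m}_\mu\big)(h_{<t})\ge0\qquad\text{and}\qquad\theta_t\to0.$$

**Proof.** By (1), Lemma 3 applies with $F=W$. By (1) and Lemma 2(c,e), the function $f=|W-V^{\pi^s}_\mu|$ satisfies $f\le\gamma\mathsf E_{\pi^s}f+o(1)$. So $f_t\to0$ by Lemma 1. ∎

Finite bounds require a quantitative form of the merging of top opinions. List the prior weights as $w_1\ge w_2\ge\cdots$. The *guesswork* $G=\sum_ii\,w_i$ is the expected number of guesses needed to name a model drawn from the prior.

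**Theorem 8 (Guesswork Governs Top Opinions).**

*(a) For every policy $\pi$,*
$$\sum_\nu w(\nu)\,\mathbb E^\pi_\nu\sum_te_\nu(h_{<t},a_t)^2\le\frac{19\,G}{1-\beta},\qquad\text{so}\qquad\mathbb E^\pi_\mu\sum_te(h_{<t},a_t)^2\le\frac{19\,G}{(1-\beta)w(\mu)}.$$

*(b) Take any infinite list of prior weights and any rank $i_*$ for $\mu$. Let $k_0\ge1$ satisfy $2^{k_0}>i_*$ and $\sum_{i\ge2^{k_0}}w_i\le(1-\beta)w(\mu)$. With ties resolved by index, some class with these weights has, for every $\pi$,*
$$\mathbb E^\pi_\mu\sum_te(h_{<t},a_t)^2\ \ge\ \frac{\beta}{32(1-\beta)w(\mu)}\sum_{i\ge2^{k_0+1}}i\,w_i .$$
*In particular, this expectation is infinite if $G=\infty$.*

**Proof idea.** Give each pair of models a budget equal to the entropy of telling them apart. Disagreement uses up the budget. Each top model ranks at or above models holding a fraction $1-\beta$ of the posterior, so two top models cannot disagree cheaply. The total budget is of order $G$.

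**Proof.** (a) Assume $G<\infty$, and let
$$\phi(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y=\int_0^x\!\!\int_0^y\frac{ds\,ds'}{s+s'}.$$
This function is nonnegative and homogeneous of degree one. For distributions $Q,Q'$ and their mixture $M=(xQ+yQ')/(x+y)$, direct expansion and Pinsker's inequality give
$$\begin{aligned}\phi(x,y)-\sum_z\phi\big(xQ(z),yQ'(z)\big)&=x\,\mathrm{KL}(Q\|M)+y\,\mathrm{KL}(Q'\|M)\\&\ge\frac{2xy}{x+y}\,d(Q,Q')^2\ \ge\ \min(x,y)\,d(Q,Q')^2.\end{aligned}\tag{7}$$

At a history–action pair $ha$, let $v_i$ be the prior weight of model $i$ times the probability of $ha$ under $\pi$ and that model. Let $d_{ij}$ be the distance between the next predictions of models $i$ and $j$. Put
$$D(ha)=\sum_{i<j}\min(v_i,v_j)\,d_{ij}^2 .$$
By homogeneity, splitting a history according to the next action conserves the total of $\phi$. So (7) telescopes over the tree of histories, and $\sum_{ha}D(ha)\le\sum_{i<j}\phi(w_i,w_j)$.

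Let $N(s)=|\{i:w_i>s\}|$. Then $\int_0^\infty N^2=\sum_{i,j}\min(w_i,w_j)=2G-1$. Hilbert's inequality (Hardy, Littlewood and Pólya, 1952, Theorem 316) states that $\int_0^\infty\!\int_0^\infty\frac{N(s)N(s')}{s+s'}\,ds\,ds'\le c_H\int_0^\infty N^2$, where $c_H=3.14159\ldots$ Hence
$$\sum_{ha}D(ha)\le\frac12\int_0^\infty\!\!\int_0^\infty\frac{N(s)N(s')}{s+s'}\,ds\,ds'\le c_H\,G.\tag{8}$$

Now fix $ha$ with $U=\sum_iv_i>0$. Renumber the models by posterior rank, so that the top set is $\{1,\dots,k\}$. Its minimality gives $\sum_{j\ge k}v_j\ge(1-\beta)U$. For $i<i'\le k$, multiply $d_{ii'}^2\le2d_{ij}^2+2d_{i'j}^2$ by $v_j$ and sum over $j\ge k$. No unordered pair occurs twice on the right, and $v_j$ is the smaller weight in each pair. So the diameter $R$ of the top set satisfies $(1-\beta)UR^2\le2D$.

For $j\le k$ we have $e_j\le R$. For $j>k$ we have $e_j^2\le2R^2+2d_{kj}^2$. Therefore
$$\sum_jv_je_j^2\le2UR^2+2D\le\frac{6D}{1-\beta}.$$
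Sum over $ha$, and use (8) and $6c_H<19$.

(b) Our models ignore actions, pay $1$, and emit bits. For $k\ge k_0$ let
$$\delta_k=\sum_{3\cdot2^{k-1}\le i<2^{k+1}}w_i,\qquad\alpha_k=\frac{\beta\,\delta_k}{(1-\beta)w(\mu)} .$$
Then $\sum_k\alpha_k<1$. Let $\mu$ emit $0^k10^\infty$ with probability $\alpha_k$, and $0^\infty$ with the remaining probability. For $k\ge k_0$ and $0\le j<2^k$, model number $2^k+j$ emits $0^k10^j1^\infty$. Every remaining model $i$ emits $1^i0^\infty$.

Suppose $0^k10^j$ has been seen, with $j<2^{k-1}$. The unnormalized weight of $\mu$ is $\beta\delta_k/(1-\beta)$. The other unrefuted models are those numbered $2^k+j$ to $2^{k+1}-1$, and their total weight is at least $\delta_k$. So $\mu$ has posterior weight at most $\beta$, and the top set must contain model $2^k+j$. That model is sure that $1$ comes next, while $\mu$ is sure of $0$. Hence $e=1$.

The expected total is thus at least $\sum_k2^{k-1}\alpha_k$. The claim follows because
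$$\sum_{2^{k+1}\le i<2^{k+2}}i\,w_i\le2^{2k+3}w_{2^{k+1}}\le32\cdot2^{k-1}\delta_k.\qquad∎$$

**Theorem 9 (Lifetime Bounds).** *Let $G<\infty$ and $C=\frac{19G}{(1-\beta)(1-\gamma)^2}$. Run the sophisticated pessimist with $\lambda=\gamma$ and with $Z_t$ uniform on $(0,2]$. Then*
$$\mathbb E\sum_{t=1}^\infty\theta_t^3\le\frac C{4\rho},\qquad\mathbb E\sum_{t\le T}q_t\le\Big(\frac C{4\rho}\Big)^{1/3}T^{2/3}+\frac C{w(\mu)},$$
*and with probability at least $1-2\delta$,*
$$\sum_{t=1}^\infty\big(V^{\pi^m}_\mu(h_{<t})-V^{\pi^s}_\mu(h_{<t})\big)_+^3\le\frac{16\,C}{\delta^2\rho\,w(\mu)}.$$

**Proof.** Let $\mathbb E_{\nu,\pi}$ refer to running the agent in environment $\nu$ with mentor $\pi$. After averaging out private randomness, agent and mentor together form a policy that does not depend on $\nu$. So Theorem 8(a) applies for each $\pi$.

Let $\Delta^{\nu,\pi}=(X^\pi_\nu-W)_+$. The definition of $W$ gives $\Delta^{\nu,\pi}(h)\le e_\nu(h,\pi)+\gamma\,\mathbb E^\pi_\nu[\Delta^{\nu,\pi}(haor)\mid h]$. Iterating and applying Cauchy–Schwarz,
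$$(1-\gamma)(\Delta^{\nu,\pi}_t)^2\le\mathbb E^\pi_\nu\Big[\sum_{k\ge0}\gamma^ke_\nu(h_{<t+k},a_{t+k})^2\Bigm|h_{<t}\Big].\tag{9}$$

Call the steps governed by one test a *shift*. Given $\mathcal F_t$, a deferring shift starts at $t$ with probability $(1-\gamma)\theta_t$. It then reaches step $t+k$ with probability $\gamma^k$, independently of the interaction. The right side of (9) is therefore the expected sum of $e_\nu^2$ during that shift. Shifts are disjoint, so
$$(1-\gamma)^2\,\mathbb E_{\nu,\pi}\sum_t\theta_t(\Delta^{\nu,\pi}_t)^2\le\mathbb E_{\nu,\pi}\sum_te_\nu(h_{<t},a_t)^2.\tag{10}$$

*Deferrals.* Draw $(\nu,\pi)$ from the prior and average (10). Given $\mathcal F_t$, the pair is distributed according to the posterior, under which $\Delta^{\nu,\pi}_t$ has mean $2\theta_t$. By Jensen's inequality and Theorem 8(a), the prior average of $\mathbb E_{\nu,\pi}\sum_t4\theta_t^3$ is at most $C$. Keeping only the true pair gives the first claim.

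Shifts have mean length $1/(1-\gamma)$, so they contribute at most $\mathbb E\sum_{t\le T}\theta_t$ expected deferrals by step $T$. At any other deferral $W=0$. Then for each action some top model is sure of reward $0$, so $e=1$. Hölder's inequality and Theorem 8(a) give the second claim.

*Shortfall.* Let $\Delta=\Delta^{\mu,\pi^m}$ and $\Gamma=(W-V^{\pi^s}_\mu)_+$. Since $\theta_t\ge\rho_t\Delta_t/2$, inequality (10) gives $\mathbb E\sum_t\rho_t\Delta_t^3\le2C/w(\mu)$.

Where $W=0$ we have $\Gamma=0$, and elsewhere (1) gives $\Gamma\le e(\cdot,\pi^s)+\gamma\mathsf E_{\pi^s}\Gamma$. So (9) holds for $\Gamma$ under $(\mu,\pi^s)$, with the sum stopped before the first history at which $W=0$. Until that history, an acting shift follows $\pi^s$. Such a shift starts at $t$ with probability $(1-\gamma)(1-\theta_t)\ge(1-\gamma)/2$. The argument for (10) now gives $\mathbb E\sum_t\Gamma_t^2\le2C/w(\mu)$.

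The cubed shortfall is at most $(\Delta_t+\Gamma_t)^3\le4\Delta_t^3+4\Gamma_t^2$. Its sum, multiplied by $\inf_t\rho_t$, thus has expectation at most $16C/w(\mu)$. Markov's inequality and Lemma 2 complete the proof. ∎

## 6 Safety Results

Let $E$ be a set of history–action pairs, and say that $E$ happens at step $t$ if $h_{<t}a_t\in E$. Following Cohen and Hutter, let $\nu_E$ agree with $\nu$ until $E$ happens and pay $0$ from that step on. The agent *respects* $E$ if $E$ never happens, or first happens on an action of the mentor.

Part (a) below carries Cohen and Hutter's bound over to the new agent. Part (b) adapts an argument of Ebtekar and Cohen (2026), which attaches the bad outcome to every model at once.

**Theorem 10 (Precedent Is Still Respected).**

*(a) If $\mu_E\in\mathcal M$, the sophisticated pessimist respects $E$ with probability at least $1-(1-\beta)/w(\mu_E)$.*

*(b) It does so with probability 1 if $\mathcal M$ contains every $\nu_E$ and $w(\nu')\ge(1-\beta)\,w(\{\nu:\nu_E=\nu'\})$ for all $\nu'\in\mathcal M$.*

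**Proof.** Suppose some $\nu_E$ is in the top set at $h$. Then every action $a$ with $ha\in E$ scores $0$ in the definition of $W$. If $W(h)>0$ the agent prefers another action, and if $W(h)=0$ it defers.

The complement of the top set has weight below $1-\beta$. It therefore suffices that models of the form $\nu_E$ keep total weight at least $1-\beta$ until $E$ happens. Until then, $\nu$ and $\nu_E$ have equal likelihoods. Under the hypothesis of (b), this gives the required weight directly.

For (a), until $E$ happens the weight of $\mu_E$ is $w(\mu_E)/\Xi_t$, where $\Xi_t$ is the likelihood ratio of the Bayes mixture to $\mu$. By Ville's inequality, $\Xi_t$ ever exceeds $w(\mu_E)/(1-\beta)$ with probability at most $(1-\beta)/w(\mu_E)$. ∎

The hypotheses of Theorems 9 and 10(b) are compatible. Weighting binary programs of length $k$ in proportion to $8^{-k}$ gives finite guesswork. If a fixed prefix turns each program for $\nu$ into one for $\nu_E$, then the hypothesis of (b) holds for $\beta$ near $1$.

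## 7 Conclusion

A pessimist that replans at every step need not match its mentor. Its worst-case loss ratio is exactly $1+\gamma/(1-\gamma)^2$, which is quadratic in the effective horizon. If its top set settles on two or more models, the ratio is linear in the horizon. Planning against its own future top sets removes the problem and preserves safety. With finite guesswork, it also yields bounds for the agent's whole life.

## References

- S. Auster, Y.-K. Che and K. Mierendorff. Prolonged learning and hasty stopping: the Wald problem with ambiguity. ECONtribute Discussion Paper 194, 2022.
- S. Auster and C. Kellner. Timing decisions under model uncertainty. ECONtribute Discussion Paper 252, 2023.
- D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 1962.
- M. K. Cohen and M. Hutter. Pessimism about unknown unknowns inspires conservatism. *COLT*, 2020.
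- M. K. Cohen, M. Hutter and N. Nanda. Fully general online imitation learning. *JMLR*, 2022.
- A. Ebtekar and M. K. Cohen. Golden Handcuffs make safer AI agents. arXiv:2604.13609, 2026.
- L. Epstein and M. Schneider. Recursive multiple-priors. *Journal of Economic Theory*, 2003.
- G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Second edition, Cambridge, 1952.
- M. Hutter. Discrete MDL predicts in total variation. *NIPS*, 2009.
- G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.
- J. Kleinberg and S. Oren. Time-inconsistent planning: a computational problem in behavioral economics. *EC*, 2014.
- T. Lattimore, M. Hutter and P. Sunehag. Concentration and confidence for discrete Bayesian sequence predictors. *ALT*, 2013.
- J. Leike, T. Lattimore, L. Orseau and M. Hutter. Thompson sampling is asymptotically optimal in general environments. *UAI*, 2016.
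- Y. Lin, Y. Ren and E. Zhou. Bayesian risk Markov decision processes. *NeurIPS*, 2022.
- J. Massey. Guessing and entropy. *ISIT*, 1994.
- A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.
- T. O'Donoghue and M. Rabin. Doing it now or later. *American Economic Review*, 1999.
- J. Poland and M. Hutter. Asymptotics of discrete MDL for online prediction. *IEEE Transactions on Information Theory*, 2005.
- H. Raiffa. Risk, ambiguity, and the Savage axioms: comment. *Quarterly Journal of Economics*, 1961.
- M. Siniscalchi. Dynamic choice under ambiguity. *Theoretical Economics*, 2011.
- R. Strotz. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*, 1955.
- W. Xu, S. Dong and B. Van Roy. Posterior sampling for continuing environments. Preprint, 2022.

## Appendix A: Proofs of Lemmas

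Ville's inequality states that a nonnegative supermartingale starting at $x$ ever reaches $c$ with probability at most $x/c$. We also use that, for uniformly bounded random variables $\xi_t$,
$$\limsup_t\mathbb E[\xi_t\mid\mathcal F_t]\le\limsup_t\xi_t\quad\text{almost surely.}\tag{11}$$
To see this, bound $\xi_t$ by $\sup_{s\ge n}\xi_s$, apply Lévy's upward theorem, and let $n\to\infty$.

**Proof of Lemma 1.** Apply (11) to $\xi_t=(f_{t+1}-x)_+$ for every rational $x$. If $x>\bar f$, then along $\tau$,
$$c\,\mathsf E_\sigma(f-x)_+(h_{<t})\le\mathbb E[\xi_t\mid\mathcal F_t]\to0 .$$
So $\limsup_{t\in\tau}\mathsf E_\sigma f(h_{<t})\le x$. ∎

**Proof of Lemma 2.** Let $i$ enumerate either the world-models or the pairs. Write $w_i$ for its prior weight and $\Lambda^i_t$ for its likelihood ratio to the truth. Each $\Lambda^i_t$ is a nonnegative supermartingale starting at $1$, and so is $\Xi_t=\sum_iw_i\Lambda^i_t$. All of these converge almost surely. The posterior weight of $i$ is $w_i\Lambda^i_t/\Xi_t$, and $\Xi_t$ is at least the prior weight of the truth. For pairs, $\rho_t=\rho/\Xi_t$, so Ville's inequality gives the opening claim.

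(a) By the above, $i$ survives if $\lim_t\Lambda^i_t>0$, and its weight tends to $0$ otherwise. By Ville's inequality, $\sup_t\sum_{i>N}w_i\Lambda^i_t\to0$ in probability as $N\to\infty$. By monotonicity, the convergence is almost sure.

(b) Take $N$ world-models whose complement always has weight below $(1-\beta)/2$. If $\nu$ is in the top set, the models ranked at or below $\nu$ have total weight at least $1-\beta$. So $\nu$ has weight at least $(1-\beta)/(2N)$. By (a), only finitely many models ever reach this weight, and the non-survivors among them eventually stay below it.

(c), (d) Let $\xi_t=(1-\Lambda^i_{t+1}/\Lambda^i_t)_+$, with $\xi_t=0$ if $\Lambda^i_t=0$. If $i$ survives, then $\xi_t\to0$, so $\mathbb E[\xi_t\mid\mathcal F_t]\to0$ by (11). For a world-model, this conditional expectation is the sum in (c). The statement about $e$ then follows from (b). For a pair, the conditional expectation is at least $\Pr(q_t=1\mid\mathcal F_t)\,d_t\ge(1-\lambda)\theta_td_t$, where $\lambda=0$ for the naive agent.

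(e) If the benchmark is $0$ at $h$, then for each action some top model is sure of reward $0$. So $e(h,\cdot)\equiv1$, which by (c) occurs only finitely often. At every other step, the agent acts for itself with probability at least $(1-\lambda)\Pr(Z_t>1)$. ∎

**Proof of Lemma 3.** Let $(\nu,\pi)$ survive, and put $f=X^\pi_\nu-F$. Suppose $\bar f>0$, and choose times $\tau$ along which $f_t\to\bar f$ and $f_t>\bar f/2$. On $\tau$, $\theta_t$ is bounded away from $0$, so $\pi^m$ is practiced there.

Along $\tau$, Lemma 2(d) gives $X^\pi_\nu\le T_{\pi^m}X^\pi_\nu+o(1)$. The hypothesis and Lemma 2(c) give $F\ge T_{\pi^m}F-o(1)$. Subtracting, $f\le\gamma\mathsf E_{\pi^m}f+o(1)$ along $\tau$. Lemma 1 yields $\bar f\le\gamma\bar f$, a contradiction.

So $\bar f\le0$ for every surviving pair, including $(\mu,\pi^m)$. Finally, $\theta_t$ is the posterior average over pairs of the probability that $Z_t<(X^\pi_\nu-F)_t$. A survivor's term tends to $0$ because $Z_t>0$, and a non-survivor's term tends to $0$ with its weight. The finite sets of Lemma 2(a) then give $\theta_t\to0$. ∎

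## Appendix B: Informal Discussion

One might expect experience to cure procrastination, since the agent's plans keep failing to come about. But its world-models predict only what follows from given actions, and in both examples those predictions become accurate for the actions taken. The mistake concerns the agent's own next action. The agent holds no belief about that action, so there is nothing for evidence to correct.

The constants in Theorem 9 are polynomial in the inverse prior weights, and we do not claim that they are optimal. Theorem 8(b) shows that a factor $1/w(\mu)$ is unavoidable in the prediction error of the top set. Logarithmic constants may therefore require a different way of choosing which models to take seriously.
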